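# A short proof of the minimax lower bound for sparse additive regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a regression function $f^*(x)=\sum_{j\in S}h_j^*(x_j)$ from $n$ noisy samples, where $S$ is an unknown set of $s$ out of $p$ coordinates and each $h_j^*$ lies in the unit ball of a univariate class $\mathcal H$. Raskutti, Wainwright and Yu bounded the minimax risk from below by the larger of a *subset selection term* $\sigma^2s\log(p/s)/(32n)$ and an *$s$-dimensional estimation term* $s\epsilon_n^2(\mathcal H)/16$. We give a short, self-contained proof of their theorem, with the same constants and for all the classes that it covers. Both terms come from one lemma, proved by a variance identity and one application of Jensen's inequality. No packing or covering of the additive class is needed.

## 1 Introduction

Sparse additive models make nonparametric regression feasible when the number of covariates exceeds the sample size. An estimator must find the relevant coordinates, and must also learn a univariate function on each of them. Raskutti, Wainwright and Yu [8] showed that each task contributes a term to a lower bound on the minimax risk.

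Their proof treats the two terms by different methods. The first combines a packing of sparse sign vectors [5] with Fano's inequality. The second combines entropy bounds for sums of $s$ functions with the mixture argument of Yang and Barron [10]. Later proofs for related classes [9, 11, 12] also construct large separated families of multivariate functions. For sparse linear problems, Duchi and Wainwright [2] avoid this construction by using a distance-based Fano inequality and counting Hamming neighborhoods.

In this paper, we divide the coordinates into $s$ blocks and place an independent random function in each block. The Bayes risk is then controlled by the number of blocks on which the truth agrees with a draw from the posterior. After a change of measure, an exponential moment of this number equals exactly $2^s$. This one identity gives both terms of the bound.

The individual ideas have precedents.

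- Priors with independent blocks are used for sparse normal means [4, 6], and summing errors over coordinates goes back to Assouad [1].
- The variance identity is known in statistical physics as a Nishimori identity [14]. Niles-Weed and Zadik [7] likewise compare the truth with a posterior draw.
- The Jensen step is the elementary half of the Donsker–Varadhan formula, used for lower bounds by Zhang [13]. Its conclusion is close to the Fano inequalities for random variables of Gerchinovitz, Ménard and Stoltz [3].
- The pigeonhole passage from global to local entropy appears in Yang and Barron [10].

Our contribution is to combine them into a single short proof of the whole theorem.

Section 2 sets up the problem. Section 3 states the theorem and compares the argument with earlier ones. Section 4 contains the proof, which relies on none of the cited results, and Section 5 comments on its scope.

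## 2 Background and problem formulation

We use the model of [8]. The data $Z=\{(X^{(i)},y^{(i)})\}_{i=1}^n$ satisfy

$$y^{(i)}=f^*(X^{(i)})+w^{(i)},\qquad i=1,\dots,n, \tag{1}$$

where the coordinates $X_j^{(i)}\sim\mathbb P$ and the errors $w^{(i)}\sim\mathcal N(0,\sigma^2)$ are all independent. Let $\mathcal H\subset L^2(\mathbb P)$ be a normed space of univariate functions, with unit ball $\mathbb B$. For $1\le s\le p$, put

$$\mathcal F_0(s)=\Big\{x\mapsto\sum_{j\in S}h_j(x_j)\;:\;S\subset\{1,\dots,p\},\ |S|\le s,\ h_j\in\mathbb B\Big\}.$$

The minimax risk is

$$\mathfrak R=\inf_{\widehat f}\ \sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\widehat f-f^*\|_{L^2(\mathbb P)}^2,$$

with the infimum taken over all estimators based on $Z$.

### 2.1 Inner products and norms

We write $\|\cdot\|$ for the $L^2$ norm under $\mathbb P$ or any of its powers, and set $\rho=\sup_{h\in\mathbb B}\|h\|$. As in [8], the functions in $\mathcal H$ have mean zero. By independence, mean-zero functions of disjoint sets of coordinates are orthogonal.

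### 2.2 Kullback–Leibler divergence

Let $Q_f$ be the law of $Z$ when $f^*=f$. These laws are mutually absolutely continuous. With $\Delta=f-\widetilde f$, the log-likelihood ratio of $Q_f$ to $Q_{\widetilde f}$ equals $\sigma^{-2}\sum_i\big[w^{(i)}\Delta(X^{(i)})+\tfrac12\Delta(X^{(i)})^2\big]$ under $Q_f$. Taking expectations gives

$$\mathbb E_{Q_f}\log\frac{dQ_f}{dQ_{\widetilde f}}=\frac{n}{2\sigma^2}\|f-\widetilde f\|^2. \tag{2}$$

### 2.3 Metric entropy of the univariate class

A *$t$-packing* is a subset of $\mathbb B$ whose distinct elements are at least $t$ apart in $\|\cdot\|$. Let $M(t)$ be the largest size of a $t$-packing; it is nonincreasing in $t$. The balls of radius $t$ around a largest $t$-packing cover $\mathbb B$, since an uncovered point could be added to the packing.

**Assumption 1.** For some $\alpha\in(0,1)$,

$$\liminf_{t\to0}\frac{\log M(\alpha t)}{\log M(t)}>1.$$

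This is the assumption of [8], with the limit relaxed to a lower limit. It presupposes that $2\le M(t)<\infty$ for small $t$, so that $0<\rho<\infty$.

## 3 Main result and some consequences

**Theorem 1** (Raskutti, Wainwright and Yu). *Under Assumption 1, there is a constant $c>0$, depending only on $\mathcal H$ and $\mathbb P$, such that for all $n\ge1$, $1\le s\le p$ and $\sigma>0$,*

$$\mathfrak R\ \ge\ \max\left[\min\Big\{\frac{\sigma^2s\log(p/s)}{32n},\ \frac{s\rho^2}{2}\Big\},\ \frac{s}{16}\,\epsilon_n^2(\mathcal H)\right]. \tag{3}$$

*Here $\epsilon_n(\mathcal H)$ is the supremum of the numbers $\epsilon>0$ satisfying*

$$\frac{n\epsilon^2}{2\sigma^2}\le\log M(c\epsilon). \tag{4}$$

*In particular, if $\frac\sigma4\sqrt{\log(p/s)/n}\le\rho$, then*

$$\mathfrak R\ \ge\ \max\left[\frac{\sigma^2s\log(p/s)}{32n},\ \frac{s}{16}\,\epsilon_n^2(\mathcal H)\right]. \tag{5}$$

Inequality (5) is Theorem 1 of [8]. The condition preceding it is implicit there: Section 4.1 of that paper chooses a component function of norm $\frac\sigma4\sqrt{\log(p/s)/n}$, which must belong to $\mathbb B$. Some such condition is necessary. The zero estimator has risk at most $s\rho^2$, so (5) fails if $p\to\infty$ with everything else fixed.

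The proof in [8] also requires $s\log(p/s)\ge8\log2$ and a lower bound on $n\epsilon_n^2/\sigma^2$. Neither is needed here.

### 3.1 Some consequences

*Polynomial entropy:* Suppose that $C_1t^{-1/m}\le\log M(t)\le C_2t^{-1/m}$ for $t\le t_1$, as for Sobolev balls of order $m$. Then Assumption 1 holds with any $\alpha<(C_1/C_2)^m$. Choose $a>0$ so small that $ca\le t_1$ and $a^2/2\le C_1(ca)^{-1/m}$. For $n\ge\sigma^2$, the number $\epsilon=a(\sigma^2/n)^{m/(2m+1)}$ satisfies (4). The estimation term is therefore at least $\frac{a^2}{16}s(\sigma^2/n)^{2m/(2m+1)}$, which gives Corollary 1 of [8].

*Linear models:* Inequality (10) below does not use Assumption 1. Since $\log(2\lfloor p/s\rfloor+1)\ge\max\{\log(p/s),1\}$, it also gives the lower bound in Corollary 2 of [8] for sparse linear regression, subject to the same truncation at $s\rho^2/2$. That paper refers to a separate technique for this case.

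*Comparison to existing proofs:* The product of $s$ univariate $t$-packings is only guaranteed to be $t$-separated, whereas the argument outlined in [8, Lemma 4] needs separation of order $t\sqrt s$. A complete proof along that route must extract an error-correcting code from the product. It also needs the sparse packing, a covering of the additive class, a reduction to testing, and the Yang–Barron bound on mutual information.

The method of [2] removes the codes, but retains a reduction to decoding, a bound on mutual information, and estimates of binomial coefficients. In the proof below, the two displays (8) and (9) do all of the multivariate work. The only remaining combinatorial step is one use of the pigeonhole principle in $\mathbb B$.

## 4 Proof

We first prove a lower bound in terms of a finite family of functions on one block of coordinates. Sections 4.1 and 4.2 then make two choices of this family.

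Let $k=\lfloor p/s\rfloor$. An *atom* is a function on $\mathbb R^k$ of the form $x\mapsto h(x_j)$, with $h\in\mathbb B$ and $1\le j\le k$.

**Lemma 1.** *Let $g_0,g_1,\dots,g_N$ be atoms such that $\|g_i-g_0\|\le r$ for all $i$, and $\|g_i-g_j\|\ge\delta$ for $1\le i<j\le N$. Then*

$$\mathfrak R\ \ge\ \frac{s\delta^2}{2}\left(1-\frac{nr^2/(2\sigma^2)+\log2}{\log(N+1)}\right). \tag{6}$$

*Proof.* Fix disjoint blocks $I_1,\dots,I_s\subset\{1,\dots,p\}$ of size $k$. For $v\in\{0,\dots,N\}^s$, put $f_v(x)=\sum_{b=1}^sg_{v_b}(x_{I_b})$. Then $f_v\in\mathcal F_0(s)$, and by orthogonality,

$$\|f_v-f_u\|^2=\sum_{b=1}^s\|g_{v_b}-g_{u_b}\|^2. \tag{7}$$

Let $A(v,u)$ be the number of indices $b$ with $v_b=u_b$.

Draw $V$ uniformly from $\{1,\dots,N\}^s$ and draw $Z$ from $Q_{f_V}$. Let $U$ be a fresh draw from the posterior $\pi(\cdot\mid Z)$ of $V$, so that $U$ and $V$ are i.i.d. given $Z$. The worst-case risk is at least the average risk, which is minimized by the posterior mean. Also, a variance is half the mean squared distance between two independent copies. Together with (7), these facts give

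$$\mathfrak R\ \ge\ \mathbb E\big\|f_V-\mathbb E[f_V\mid Z]\big\|^2=\frac12\,\mathbb E\|f_V-f_U\|^2\ \ge\ \frac{\delta^2}{2}\big(s-\mathbb EA(V,U)\big). \tag{8}$$

Let $L_v=dQ_{f_v}/dQ_{f_0}$, where $f_0$ corresponds to $v=(0,\dots,0)$. Dividing by $L_v$ changes the law of the data from $Q_{f_v}$ to $Q_{f_0}$. Hence, with sums over $\{1,\dots,N\}^s$,

$$\mathbb E\,\frac{(N+1)^{A(V,U)}}{L_V(Z)}=\int\sum_u\pi(u\mid z)\Big[\frac1{N^s}\sum_v(N+1)^{A(v,u)}\Big]\,dQ_{f_0}(z)=2^s. \tag{9}$$

The last equality holds because the bracket factors over the blocks, and each factor is $\frac{(N+1)+(N-1)}{N}=2$.

Applying Jensen's inequality for the logarithm to (9), and then using (2) and (7), we obtain

$$\log(N+1)\,\mathbb EA(V,U)\ \le\ s\log2+\mathbb E\log L_V(Z)\ \le\ s\log2+\frac{nsr^2}{2\sigma^2}.$$

Substituting this into (8) proves (6). ∎

### 4.1 Bounding the subset selection term

Let $0<r<\min\big\{\rho,\ \frac\sigma4\sqrt{\log(2k+1)/n}\big\}$. By scaling down an element of $\mathbb B$, we find $h\in\mathbb B$ with $\|h\|=r$. Apply Lemma 1 to $g_0=0$ and the $N=2k$ atoms $\pm h(x_1),\dots,\pm h(x_k)$. It gives

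$$\mathfrak R\ \ge\ \frac{s\delta^2}{2}\left(\frac{31}{32}-\frac{\log2}{\log(2k+1)}\right).$$

If $k\ge2$, we may take $\delta^2=2r^2$, and the factor in parentheses exceeds $\frac12$ because $\log2/\log5<0.44$. If $k=1$, we may take $\delta^2=4r^2$, and the factor exceeds $\frac14$ because $\log2/\log3<\frac23$. In both cases $\mathfrak R\ge sr^2/2$. Taking the supremum over $r$ yields

$$\mathfrak R\ \ge\ \min\Big\{\frac{\sigma^2s\log(2k+1)}{32n},\ \frac{s\rho^2}{2}\Big\}. \tag{10}$$

Since $2k+1>p/s$, this proves the first bound in (3).

### 4.2 Bounding the $s$-dimensional estimation term

By Assumption 1, there are $\eta,t_0>0$ such that

$$\log M(\alpha t)\ge(1+\eta)\log M(t)\qquad\text{for }0<t\le t_0. \tag{11}$$

Fix an integer $\ell\ge0$ with $\eta(1+\eta)^\ell\ge5/\alpha^2$, and set

$$c=\alpha^{-\ell-1}\max\{1,\,2\rho/t_0\}.$$

Let $\epsilon>0$ satisfy (4). Then $M(c\epsilon)\ge2$, so $c\epsilon\le2\rho$. It follows that $t=\alpha^{-\ell-1}\epsilon$ is at most $\min\{t_0,c\epsilon\}$. Put $r=\epsilon/\alpha=\alpha^\ell t$.

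Cover $\mathbb B$ by $M(r)$ balls of radius $r$ with centers in $\mathbb B$. One of these balls contains $N\ge M(\epsilon)/M(r)$ elements of a largest $\epsilon$-packing. Using (11) once, then $\ell$ more times, and finally (4), we find

$$\log N\ \ge\ \eta\log M(r)\ \ge\ \eta(1+\eta)^\ell\log M(t)\ \ge\ \frac5{\alpha^2}\log M(c\epsilon)\ \ge\ 5\cdot\frac{nr^2}{2\sigma^2}.$$

In particular, $N\ge2$. Regard these $N$ elements and the center $g_0$ of their ball as atoms in the variable $x_1$. Lemma 1 with $\delta=\epsilon$ gives

$$\mathfrak R\ \ge\ \frac{s\epsilon^2}{2}\Big(1-\frac15-\frac{\log2}{\log3}\Big)\ \ge\ \frac{s\epsilon^2}{2}\Big(1-\frac15-\frac23\Big)=\frac{s\epsilon^2}{15}.$$

Taking the supremum over $\epsilon$ proves the second bound in (3), and with it Theorem 1. ∎

## 5 Discussion

The two terms of the lower bound are instances of the same inequality. For subset selection, the atoms share a shape and differ in coordinate or sign. For estimation, they share a coordinate and differ in shape. In both cases the factor $s$ is the number of blocks.

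The posterior draw also matters for the constants. Rounding an estimator to the nearest atom would give $\delta^2/4$ in (6), whereas the variance identity gives $\delta^2/2$. This factor of two lets us reach $1/32$ under the amplitude condition implicit in [8].

Independence of the coordinates was used only for orthogonality. The theorem therefore remains true when the covariate vectors are i.i.d. and their coordinates, each with law $\mathbb P$, are only pairwise independent.
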